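# Annealing in Simultaneous Perturbation Actor–Critic Algorithms: The Exact Condition for Global Optimality

Claude

*Autonomous unpublished manuscript*

***Abstract*—Actor–critic algorithms for discounted Markov decision processes with compact action sets search locally. Adding slowly cooled Gaussian noise to the actor has been suggested as a way to reach a global optimum. It is shown that the step size of the critic decides whether this succeeds. Write the ratio of critic step to actor step as $e^{-\theta/\tau}$ at temperature $\tau$, with $\theta=0$ if the critic is not the slower recursion. Let $H$ bound the loss from taking one suboptimal action, and let $\alpha$ be the discount factor. For power-law steps and logarithmic cooling, the worst-case limiting error in the solution of the Bellman equation is exactly $(H-\theta)^+/(1-\alpha)$. Global optimality is therefore guaranteed if and only if $\theta\ge H$. No convexity is needed, and the number of iterations is polylogarithmic in the number of states. With the customary fast critic, the algorithm can leave an optimal policy and approach nearly the worst possible cost, however large the cooling constant. Annealing is also shown to fail with exact gradients of the state values, under every slowly varying cooling schedule.**

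***Index Terms*—Actor–critic algorithms, global optimization, Markov decision processes, simulated annealing, simultaneous perturbation stochastic approximation (SPSA).**

## I. Introduction

When the actions of a Markov decision process (MDP) range over compact sets, the Bellman equation contains a nonconvex minimization at every state. If transitions can only be simulated, the function to be minimized must also be learned. Actor–critic algorithms do both at once. A critic estimates values, and an actor adjusts the policy on a slower timescale [12].

In [3], Bhatnagar and Kumar propose such an algorithm for deterministic policies, using SPSA gradient estimates [17]. They aim to solve the Bellman equation with effort linear in the number of states, but their analysis concerns local optima. For a global optimum they suggest, in the remark after their Theorem 1, adding slowly decreasing Gaussian noise as in [8].

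For a single objective function, annealing is well understood. It succeeds if cooling is slow enough in relation to the barriers between minima [8]–[10], and SPSA estimates may replace gradients [15]. These results do not cover an actor–critic scheme. There, each state descends its own objective, which depends on the critic, and the resulting vector field is in general not a gradient.

In [2], the two timescales are interchanged for finite action sets, and this order is also shown to be valid. In [20], global convergence is proved for an entropy-regularized problem, with a Wasserstein gradient method that evolves whole action distributions. In [11], consistency is proved for a nested scheme that fits a critic, freezes it, and runs a reflected Langevin sampler. In [6], annealed policy and value updates run simultaneously, under contraction hypotheses that already make the noise-free iteration converge. To our knowledge, it has remained open when annealing makes a single-loop actor–critic algorithm globally optimal on nonconvex problems.

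In this note, we answer this question. Theorem 1 bounds the limiting error of an annealed SPSA actor–critic algorithm by $(H-\theta)^+/(1-\alpha)$. Theorem 2 shows that every smaller positive error occurs in some two-state MDP. Thus the usual order of timescales gives no guarantee, and merely reversing it is not enough. The critic must be slower by the factor $e^{H/\tau}$. Theorem 3 shows that the suggestion in [3] also fails for the limiting dynamics of that paper, even with exact gradients.

The main difficulty in Theorem 1 is that the critic reacts to the actor while the actor crosses barriers. We handle this with a bound on the dependence of a Langevin semigroup on its potential that is uniform in time (Lemma 2). Its proof uses complex interpolation in the spirit of [18]. The comparison with a frozen process follows adaptive Monte Carlo [16]. The example in Theorem 2 is a ratchet, similar to those produced by a nonuniform temperature [4], [14]. The last step of Theorem 3 compares entry and exit costs as in [5].

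Section II describes the model and the algorithm. Section III proves the upper bound, Section IV gives the counterexamples, and Section V concludes.

## II. Framework and Algorithm

Let $S=\{1,\ldots,s\}$. In state $i$, an action $a$ is chosen from a compact box $A(i)\subset\mathbb R^N$ with nonempty interior. The system then moves to $j$ with probability $p(i,j,a)$, at cost $K(i,a,j)\ge0$. Costs are discounted by $\alpha\in(0,1)$. A stationary policy is a vector $\pi=(a_1,\ldots,a_s)$, and $V_\pi$ is its value function. We write $\|\cdot\|$ for the sup norm. Put

$$F(i,a,V)=\sum_{j}p(i,j,a)\big(K(i,a,j)+\alpha V(j)\big).$$

The optimal cost satisfies $V^*(i)=\min_aF(i,a,V^*)$. Define

$$G(i,a)=F(i,a,V^*)-V^*(i),\qquad H=\max_{i,a}G(i,a).$$

Since $V_\pi-V^*$ is the discounted sum of $G$ under $\pi$,

$$\|V_\pi-V^*\|\le\frac{\max_iG(i,a_i)}{1-\alpha}\le\frac{H}{1-\alpha}.\tag{1}$$

*Assumption (A):* $K$ and $p$ are twice continuously differentiable in $a$.

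Let $L$ bound $K$ and its first two derivatives, the sums $\sum_j|\nabla_ap(i,j,a)|$ and $\sum_j|\nabla_a^2p(i,j,a)|$, and the side lengths of the boxes and their reciprocals.

*Assumption (B):* For $n\ge2$, the actor step, critic step, perturbation size and temperature are

$$c(n)=n^{-\gamma},\quad b(n)=n^{-\beta},\quad\delta(n)=\delta_0n^{-\gamma/4},\quad\tau(n)=C/\log n.$$

Here $\gamma\in[4/5,1)$, $\beta\in(1/2,1)$, $C>0$, and $\delta_0>0$ is at most half the shortest side of any box.

The case $\beta<\gamma$ is the customary fast critic. Define

$$\theta=C(\beta-\gamma)^+.\tag{2}$$

For $\beta\ge\gamma$ we have $b(n)/c(n)=e^{-\theta/\tau(n)}$. Informally, $\theta$ is the height of the barrier that the actor can cross before the critic changes appreciably.

The algorithm starts from any policy, with the critic equal to zero. At iteration $n$, let $\pi(n)=(a_1(n),\ldots,a_s(n))$. For each $i$, independently draw $\Delta_i(n)$ uniformly from $\{\pm1\}^N$ and a standard Gaussian vector $w_i(n)$. Let $\bar a_i(n)$ be the point of $A(i)$ nearest to $a_i(n)$ among those at distance at least $\delta(n)$ from the boundary. Simulate one transition from $i$ under each of the actions $a^\pm=\bar a_i(n)\pm\delta(n)\Delta_i(n)$. If the next states are $j^\pm$, put $Y_n^\pm(i)=K(i,a^\pm,j^\pm)+\alpha V_n(j^\pm)$. With $\Gamma_i$ the projection on $A(i)$, the updates are

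$$a_i(n+1)=\Gamma_i\Big(a_i(n)-c(n)\frac{Y_n^+(i)-Y_n^-(i)}{2\delta(n)}\Delta_i(n)+\sqrt{2\tau(n)c(n)}\,w_i(n)\Big),\tag{3}$$

$$V_{n+1}(i)=V_n(i)+b(n)\big(\bar Y_n(i)-V_n(i)\big),\qquad\bar Y_n=\tfrac12(Y_n^++Y_n^-).\tag{4}$$

*Remark:* The algorithm stores $(N+1)s$ numbers and simulates $2s$ transitions per iteration. In [3], the difference is taken between two separately run critics. We take it between two one-step samples that share a critic, which is meaningful for either order of timescales. The dynamics intended in [3] are treated in Theorem 3. No result of [3] is used below.

## III. Convergence Analysis

In this section, $M$ denotes constants that depend only on $N$, $L$, $\alpha$, the parameters in (B), and fixed accuracy parameters. All $o(1)$ terms are deterministic and uniform in the same sense. In particular, they do not depend on $s$.

Let $\mathcal F_n$ be generated by the draws made before iteration $n$. By (4), $0\le V_n\le L/(1-\alpha)$ and $\|V_{n+1}-V_n\|\le Mb(n)$. By Taylor's theorem, the SPSA estimate in (3) equals $\nabla_aF(i,a_i(n),V_n)+\varepsilon_i(n)$, where

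$$|\varepsilon_i(n)|\le M/\delta(n),\qquad|E[\varepsilon_i(n)\mid\mathcal F_n]|\le M\delta(n).\tag{5}$$

Similarly, with bounded martingale differences $\xi_n(i)$,

$$\bar Y_n(i)=F(i,a_i(n),V_n)+\xi_n(i)+O(\delta(n)).\tag{6}$$

Fix one box $A$ and $\tau\in(0,1]$. Let $P_t^U$ be the semigroup of

$$dX=-\nabla U(X)\,dt+\sqrt{2\tau}\,dB$$

with normal reflection in $A$. We use three standard facts.

- The equation has a unique strong solution [19]. The reflection map of a box is Lipschitz in the sup norm, also on paths with jumps [13].
- $P_t^U$ is the symmetric semigroup on $L^2(e^{-U/\tau}dx)$ associated with the form $\tau\int|\nabla f|^2e^{-U/\tau}dx$ on the Sobolev space $W^{1,2}(A)$.
- An additional adapted drift bounded by $v$ changes the law on $[0,1]$ by at most $v/\sqrt\tau$ in total variation, by Girsanov's theorem and Pinsker's inequality.

In Lemmas 1–3, potentials have $C^2$ norm at most $M$, and $\varphi:A\to[0,1]$ has Lipschitz constant at most $M$.

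*Lemma 1:* For all $t\ge0$, $P_t^U\varphi$ has Lipschitz constant at most $M/\sqrt\tau$.

*Proof:* Drive two solutions, started at $x$ and $x'$, by the same Brownian motion. Reflection in a convex set does not increase their distance, so Gronwall's inequality covers $t\le1$.

For $t\ge1$, use the coupling of [1]. Let $M_0$ be the Lipschitz constant of $\nabla U$. Until the solutions meet, give the second an extra drift of size $(M_0+1)|x-x'|$ directed toward the first. They meet by time one. Hence the unperturbed laws at time one are within $M|x-x'|/\sqrt\tau$ in total variation. Apply this to $P_{t-1}^U\varphi$. ■

*Lemma 2:* For all $t\ge0$,
$$\|P_t^U\varphi-P_t^{U'}\varphi\|\le M\tau^{-2}\|U-U'\|_{C^1}.$$

*Proof:* For $t\le1$, use a common Brownian motion and Gronwall's inequality. Let $t=1+r$ with $r>0$. The time-one laws for $U$ and $U'$ differ by at most $M\tau^{-1/2}\|U-U'\|_{C^1}$. It therefore suffices to bound $P_1^U(P_r^U-P_r^{U'})\varphi(x)$.

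The driftless process has time-one density at most $M\tau^{-N/2}$. Girsanov's theorem and the Cauchy–Schwarz inequality then give

$$|P_1^U\psi(x)|\le e^{M/\tau}\|\psi\|_{L^2(dx)}.\tag{7}$$

Assume $U\ne U'$. For complex $z$, put
$$U_z=U+z\,\frac{U'-U}{\|U'-U\|},\qquad m_z=e^{-U_z/\tau}.$$
Fix a real $z_0\in[0,\|U'-U\|]$. On the disc $|z-z_0|\le\tau/8$ we have $|\arg m_z|\le1/8$ and $e^{-M/\tau}\le|m_z|\le e^{M/\tau}$.

For $\lambda\ne0$ with $|\arg\lambda|\le3\pi/4$, define
$$\mathcal B(f,g)=\int_A(\lambda f\bar g+\tau\nabla f\cdot\nabla\bar g)\,m_z\,dx.$$
Since $\cos(3\pi/8+1/8)>1/4$,
$$\operatorname{Re}\big(e^{-\mathrm i(\arg\lambda)/2}\mathcal B(f,f)\big)\ge\tfrac14\int_A\big(|\lambda||f|^2+\tau|\nabla f|^2\big)|m_z|\,dx.$$
By the Lax–Milgram theorem, there is a unique $f_{\lambda,z}\in W^{1,2}(A)$ such that $\mathcal B(f_{\lambda,z},g)=\int\varphi\bar g\,m_z\,dx$ for all $g$. It is analytic in $z$. Taking $g=f_{\lambda,z}$ gives $\|f_{\lambda,z}\|_{L^2(dx)}\le e^{M/\tau}/|\lambda|$.

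Set
$$\psi_z=\frac1{2\pi\mathrm i}\int e^{\lambda r}f_{\lambda,z}\,d\lambda.$$
The contour consists of the rays $\arg\lambda=\pm3\pi/4$, $|\lambda|\ge1/r$, joined by the arc $|\lambda|=1/r$ through the positive axis. Then $\psi_z$ is analytic in $z$, and $\|\psi_z\|_{L^2(dx)}\le e^{M/\tau}$ uniformly in $r$. For real $z$, the spectral theorem gives $\psi_z=P_r^{U_z}\varphi$.

By (7), the analytic function $\chi(z)=P_1^U\psi_z(x)$ is bounded by $e^{M/\tau}$ on the disc. On the real diameter it is bounded by one. In each half-disc, the harmonic measure of the arc, seen from a point with $|z-z_0|\le\tau^2/16$, is at most $\tau$. Since $\log|\chi|$ is subharmonic, $|\chi|\le e^M$ on this smaller disc. Cauchy's estimate gives $|\chi'(z_0)|\le M\tau^{-2}$. Integrate over $z_0$. ■

For $\vartheta\ge0$, put $y(U)=\max(\min U,\ \max U-\vartheta)$.

*Lemma 3:* Fix $\eta>0$. If $\varphi=0$ on $\{U\le y(U)+\eta\}$ and $t\ge e^{\vartheta/\tau}$, then $\|P_t^U\varphi\|=o(1)$ as $\tau\to0$.

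*Proof:* Let $f=P_t^U\varphi$. By the spectral theorem,
$$\tau\int|\nabla f|^2e^{-U/\tau}dx\le\frac1t\int\varphi^2e^{-U/\tau}dx\le Me^{-(\max U+\eta)/\tau}.$$
Hence $\int|\nabla f|^2dx\le M\tau^{-1}e^{-\eta/\tau}$.

By invariance,
$$\int fe^{-U/\tau}dx=\int\varphi e^{-U/\tau}dx\le Me^{-(\min U+\eta)/\tau}.$$
The integral of $f$ over $\{U\le\min U+\eta/2\}$ is therefore at most $Me^{-\eta/(2\tau)}$. This set has volume at least $1/M$. The Poincaré inequality on $A$ now gives $\int_Af\,dx\le M\tau^{-1/2}e^{-\eta/(2\tau)}$. On the other hand, Lemma 1 gives $\int_Af\,dx\ge\tau^{N/2}\|f\|^{N+1}/M$. ■

We now transfer this estimate to the actor. Define
$$R_m(i)=\big(F(i,a_i(m),V_m)-y(F(i,\cdot,V_m))\big)^+.$$

*Lemma 4:* Let $0<\vartheta<\theta$ and $D=\lceil n^{\gamma+\vartheta/C}\rceil$. Uniformly in $i$ and $m\in[n/2,n]$,
$$E[R_m(i)\mid\mathcal F_{m-D}]=o(1).$$

*Proof:* Since $\gamma+\vartheta/C<\beta$, we have $D=o(n^\beta)$. Put $l=m-D$ and $\tau=\tau(m)$. For $l\le k\le m$, let
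$$\tilde c(k)=c(k)\frac{\tau(k)}{\tau},\qquad U_k=\frac{\tau}{\tau(k)}F(i,\cdot,V_k).$$
Dropping the index $i$, we can write (3) as
$$a(k+1)=\Gamma\Big(a(k)-\tilde c(k)\nabla U_k(a(k))+\sqrt{2\tau\tilde c(k)}\,w(k)-c(k)\varepsilon(k)\Big).$$
Here $\|U_{k+1}-U_k\|_{C^1}\le Mn^{-\beta}$. The total time $\sum_{k=l}^{m-1}\tilde c(k)$ lies between $e^{\vartheta/\tau}$ and $Mn^{\vartheta/C}$. Divide it at indices $l=k_0<\cdots<k_J=m$ into $J\le Mn^{\vartheta/C}$ blocks, each of duration at most two.

On block $j$, realize $\sqrt{\tilde c(k)}\,w(k)$ as increments of a Brownian motion. Let $X_j$ be the endpoint of the diffusion driven by this motion, with potential $U_{k_j}$ and initial point $a(k_j)$. The projected recursion is the reflection map applied to its piecewise constant input. By (5) and Doob's inequality, the partial sums of $c(k)\varepsilon(k)$ in the block have expected maximum at most $Mn^{-\gamma/4}$. The Brownian oscillation within single steps is of smaller order. The potential changes by at most $Mn^{\gamma-\beta}$ in $C^1$. Gronwall's inequality gives

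$$E\big[|a(k_{j+1})-X_j|\mid\mathcal F_{k_j}\big]\le M(n^{-\gamma/4}+n^{\gamma-\beta})\le Mn^{-\theta/C},\tag{8}$$

where we used $\beta-\gamma<1-\gamma\le\gamma/4$.

Fix $\eta>0$ and take the $\mathcal F_l$-measurable function
$$\varphi=\min\big\{1,(U_l-y(U_l)-\eta)^+/\eta\big\}.$$
Let $r_j$ be the time remaining from $k_j$ to $m$. By the Markov property,
$$Z_j:=P_{r_j}^{U_{k_j}}\varphi(a(k_j))=E\big[P_{r_{j+1}}^{U_{k_j}}\varphi(X_j)\mid\mathcal F_{k_j}\big].$$
On the right, replace $X_j$ by $a(k_{j+1})$, using (8) and Lemma 1. Then replace $U_{k_j}$ by $U_{k_{j+1}}$, using Lemma 2. This gives
$$|E[Z_{j+1}\mid\mathcal F_{k_j}]-Z_j|\le M\tau^{-2}n^{-\theta/C}.$$
These errors sum to $O(n^{(\vartheta-\theta)/C}\log^2n)=o(1)$. Also $Z_0=o(1)$ by Lemma 3. Hence $E[\varphi(a(m))\mid\mathcal F_l]=o(1)$.

Finally, $U_m=F(i,\cdot,V_m)$ and $\|U_m-U_l\|\le MDn^{-\beta}=o(1)$. Thus $E[R_m\mid\mathcal F_l]\le2\eta+o(1)$, and $\eta$ is arbitrary. ■

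*Theorem 1:* Assume (A) and (B), and let
$$e^*=\frac{(H-\theta)^+}{1-\alpha}.$$
For every $\epsilon>0$ there are $\rho>0$ and $n_0$, depending only on $\epsilon$, $N$, $L$, $\alpha$ and the parameters in (B), such that

$$P\big(\|V_n-V^*\|>e^*+\epsilon\big)\le s\,e^{-n^\rho},\qquad n\ge n_0.\tag{9}$$

Hence $\limsup_n\|V_n-V^*\|\le e^*$ almost surely. Moreover,
$$P\big(\max_iG(i,a_i(n))>e^*+\epsilon\big)\to0.$$
In particular, if $\theta\ge H$, then $V_n\to V^*$ almost surely and $V_{\pi(n)}\to V^*$ in probability.

*Proof:* Fix $\eta>0$. If $\theta>0$, choose $\vartheta\in(0,\theta)$ with $\theta-\vartheta\le\eta$, and put $\xi_m'=R_m-E[R_m\mid\mathcal F_{m-D}]$. If $\theta=0$, take $\vartheta=0$, so that $R_m=0$, and put $\xi'_m=0$.

Write $e_m=V_m-V^*$. The function $F$ is monotone and $\alpha$-Lipschitz in $V$. By (6) and Lemma 4, for large $n$ and $m\in[n/2,n]$, we therefore have componentwise

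$$-\alpha\|e_m^-\|+\xi_m-\eta\ \le\ \bar Y_m-V^*\ \le\ (H-\vartheta)^++\alpha\|e_m^+\|+\xi_m+\xi_m'+\eta.\tag{10}$$

Define $W_{m+1}=(1-b(m))W_m+b(m)\xi_m$, starting from zero at $\lceil n/2\rceil$. Define $W'$ in the same way from $\xi'$. Each $W_m'(i)$ is a weighted sum of the $\xi_k'(i)$. The weights are deterministic, are at most $Mn^{-\beta}$, and sum to at most one.

Within each residue class modulo $D$, the $\xi_k'(i)$ are bounded martingale differences. Hölder's inequality over the classes and Hoeffding's lemma give, for real $\lambda$,
$$Ee^{\lambda W_m'(i)}\le\exp(M\lambda^2Dn^{-\beta}).$$
The same bound holds for $W$ with $D$ replaced by one. Now $n^\beta/D$ grows as a positive power of $n$. By Chernoff's bound and a union bound, all $\|W_m\|$ and $\|W_m'\|$ are at most $\eta$, outside an event of probability at most $se^{-n^\rho}$.

Off that event, (4) and (10) show that $\bar e_m=\|(e_m-W_m-W_m')^+\|$ satisfies
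$$\bar e_{m+1}\le\big(1-(1-\alpha)b(m)\big)\bar e_m+b(m)\big((H-\vartheta)^++3\eta\big).$$
The sequence $\|(W_m-e_m)^+\|$ satisfies the same inequality with last term $2\eta b(m)$. Since $\sum_{n/2\le m<n}b(m)\to\infty$, for large $n$,
$$\|e_n^+\|\le e^*+\frac{7\eta}{1-\alpha},\qquad\|e_n^-\|\le\frac{4\eta}{1-\alpha}.$$
This proves (9), and the Borel–Cantelli lemma gives the almost sure bound.

Finally,
$$G(i,a_i(n))\le R_n(i)+(H-\vartheta)^++\alpha\|e_n^+\|+\alpha\|e_n^-\|.$$
Here $ER_n(i)\to0$ and $(H-\theta)^++\alpha e^*=e^*$. The remaining claims follow, using (1). ■

*Remark:* Suppose $\theta\ge H$, and fix $\epsilon$, $N$, $L$, $\alpha$ and the schedules. By (9), the Bellman equation is solved to accuracy $\epsilon$, at any fixed confidence level, with $O(s\log^{1/\rho}s)$ simulated transitions. No assumption on mixing or state visitation is involved. Since $H\le L/(1-\alpha)$, a bound on the costs is enough to choose $C$. As usual with logarithmic cooling, $n_0$ may be very large when $\epsilon$ is small.

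## IV. Counterexamples

We consider (3)–(4), and also the annealed form of [3, eq. (10)] with exact gradients:

$$a_i(n+1)=\Gamma_i\Big(a_i(n)-c(n)\nabla_{a_i}V_{\pi(n)}(i)+\sqrt{2\tau(n)c(n)}\,w_i(n)\Big).\tag{11}$$

Measure time by $t_n=\sum_{k<n}c(k)$. For (11), we replace (B) by a weaker condition.

*Assumption (C):* The positive sequences $c(n)$ and $\tau(n)$ tend to zero, and $t_n\to\infty$. For each $T$, $\tau(k)/\tau(n)\to1$ uniformly over $0\le t_k-t_n\le T$.

This includes the schedule $c(n)=1/n$, $\tau(n)=C/\log\log n$ of [8].

Both actors follow a bounded, uniformly Lipschitz drift $v(t,x)$, perturbed by noise. For (3), the drift is $-\nabla_aF$, evaluated along the realized critic. On a window $[t_n,t_n+T]$, the *path* of a control $u$ is the reflected solution of $\dot x=v(t,x)+u(t)$ started at the current iterate. The *energy* of $u$ is $\frac14\int|u|^2dt$.

*Lemma 5:* Fix $T,\mathcal E,\rho,\eta>0$. For large $n$, the following hold conditionally on $\mathcal F_n$, uniformly in the past.

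(a) For any given control of energy at most $\mathcal E$, the iterates stay within $\rho$ of its path with probability at least $e^{-(\mathcal E+\eta)/\tau(n)}$.

(b) With probability at least $1-e^{-(\mathcal E-\eta)/\tau(n)}$, they stay within $\rho$ of the path of some control of energy at most $\mathcal E$.

(c) With probability $1-o(1)$, they stay within $\rho$ of the path of $u=0$.

*Proof:* With $\sqrt{2\tau(n)}B$ in place of the iterates and $\int u$ in place of the path, (a) and (b) are Schilder's theorem in the form of [7, Ch. 3, Ths. 2.1 and 2.2], and (c) is immediate.

The accumulated Gaussian noise is this process under a deterministic time change that tends uniformly to the identity. Integrals of controls of bounded energy are equicontinuous, so the time change adds only $o(1)$ to the distances. For (3), the accumulated SPSA error is $o(1)$ outside an event of probability smaller than every power of $n$, by (5) and Azuma's inequality. Such an event is negligible, since $e^{-1/\tau(n)}=n^{-1/C}$. The Lipschitz reflection map and Gronwall's inequality turn closeness of inputs into closeness of paths. ■

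We shall use the following *climbing control* for a scalar drift $-z'$. Given $\nu>0$, take $u=2(z')^++\nu$ along the solution of $\dot x=|z'(x)|+\nu$. It crosses an interval of length $\ell$ in time at most $\ell/\nu$. Its energy is at most $\int(z')^+dx+\nu\ell$.

*Theorem 2:* Assume (B). Let $\bar H>\theta$ and $0<x<(\bar H-\theta)/(1-\alpha)$. There is a two-state MDP satisfying (A), with $N=1$ and $H\le\bar H$, on which (3)–(4) satisfies
$$V_n(1)\to V^*(1)+x,\qquad V_{\pi(n)}(1)\to V^*(1)+x$$
in probability, from every initial policy. If $\beta\le\gamma$, the same MDP serves for all larger $C$.

*Proof:* State 2 is absorbing and free of cost, so $V_n(2)=0$. In state 1, action $a$ costs $K(a)$, and the system remains there with probability $p(a)$. Put $g=1-\alpha p$ and write $V$ for the critic at state 1. Then $F=V+K-gV$ and $V_\pi(1)=K/g$.

*Construction.* Let $g_-=1-\alpha$. Choose $\kappa>0$ such that $g_+=(1+\kappa)g_-\le1$ and $g_+x+\theta<\bar H$. For $d>0$, put
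$$\zeta=\kappa g_-d/4,\qquad d'=(g_-d+2\zeta)/g_+<d,\qquad f=\theta+2d.$$
Starting from $x_0=0$, define the following quantities.

| $j$ | $x_{j+1}-x_j$ | $g_j$ | $f_j$ |
|---|---|---|---|
| even | $d$ | $g_-$ | $f$ |
| odd | $-d'$ | $g_+$ | $f-g_-d-\zeta$ |

In both cases $f_j\ge\theta+d$, and

$$f_j-g_j(x_{j+1}-x_j)=f_{j+1}+\zeta.\tag{12}$$

For an even integer $r$, choose $d$ so that $x_r=x$. Then $d\to0$ as $r\to\infty$. Since $\theta<C(1-\gamma)$, we may fix $r$ with

$$g_+(x+d)+f\le\bar H,\qquad f+\zeta<C(1-\gamma).\tag{13}$$

The action interval consists of *floors* $0,\ldots,r$, with *ridge* $j$ between floors $j$ and $j+1$.

- On ridge $j$, let $g=g_j$. Let $K$ rise from $g_jx_j$ by $f_j$, and then fall to $g_jx_{j+1}$. Its derivative vanishes only at the ends and the peak.
- On floor $j$, let $g$ interpolate between its values on the adjacent ridges, and let $K=x_jg$. On the two outer floors, $g$ is constant.

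The pieces can be joined smoothly. Since $K=0$ on floor 0, we have $V^*(1)=0$, and $H=\max K\le\bar H$ by (13).

Call the region between the peaks adjacent to floor $j$ *well* $j$, and put $z_j=K-x_jg$. This function vanishes on the floor and equals $f_j$ at the right peak. By (12), it equals $f_j+\zeta$ at the left peak. So the right exit is always the lower one, although the values $x_j$ increase over each pair of wells.

The drift is $-z_j'+g'(V-x_j)$, and $g'z_j'=0$ in well $j$. Along any path in the well, whatever the critic does,

$$\dot z_j=-(z_j')^2+z_j'u\le\min\Big\{\frac{u^2}4,\ \frac{u^2-(z_j')^2}2\Big\}.\tag{14}$$

Let $\eta=\zeta/20$. On the left slope of well $j$, let $l_j<q_j$ be the points where $z_j=f_j+19\eta$ and $z_j=\eta$, respectively. On the right slope, let $v_j$ be the point where $z_j=f_j-\eta$. Put $l_0=q_0=-\infty$ and $v_r=\infty$, and let $I_j$ be the set of actions in $(l_j,v_j)$.

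We use only iterations in $[n/2,n]$, and write $\langle y\rangle=e^{y/\tau(n)}=n^{y/C}$. By (13), these iterations span much more time than $\langle f+\zeta\rangle$. Each step below starts at an arbitrary stopping time, and its estimates are conditional on the past and uniform in it.

*Step 1: The actor does not retreat.* Suppose $j\ge1$ and $a\ge q_j$ initially. We claim that, with probability $1-o(1)$, $a>l_j$ for the next $\langle f_j+15\eta\rangle$ units of time.

A passage from $q_j$ to $l_j$ either takes time at most $T$ or spends an interval of length $T$ in $[l_j,q_j]$. Take $\rho$ small and $T$ large. Then any path within $\rho$ of the iterates has energy greater than $f_j+17\eta$. In the first case this follows from the first bound in (14). In the second it follows from the second bound, since $|z_j'|$ is bounded below near $[l_j,q_j]$.

Cover the period by $O(\langle f_j+15\eta\rangle)$ overlapping windows of length $3T$. By Lemma 5(b), each contains such an occurrence with probability at most $\langle-f_j-16\eta\rangle$. A union bound proves the claim.

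*Step 2: The critic settles.* Fix $\epsilon>0$ and an iteration at least $\langle f_j\rangle$ units of time after the start. We claim that

$$P\big(a\text{ has remained in }I_j,\ \ z_j(a)+|V-x_j|>\epsilon\big)=o(1).\tag{15}$$

By (6),
$$V_{k+1}-x_j=\big(1-b(k)g(a(k))\big)(V_k-x_j)+b(k)\big(z_j(a(k))+\xi_k+o(1)\big).$$
Subtract the averaged noise $W$, started at index $k$, as in the proof of Theorem 1. It is uniformly $o(1)$, except with probability smaller than every power of $n$. Since $1-\alpha\le g\le1$, we obtain for $m\ge k$

$$|V_m-x_j|\le\Pi_{k,m}|V_k-x_j|+\sum_{l=k}^{m-1}b(l)\Pi_{l+1,m}|z_j(a(l))|+o(1),\tag{16}$$

where $\Pi_{k,m}=\prod_{l=k}^{m-1}(1-(1-\alpha)b(l))$. The weights in the sum total at most $1/(1-\alpha)$.

By (14), $z_j$ tends to zero uniformly along uncontrolled paths started in $I_j$. Lemma 5(c) thus shows that, after time $\langle f_j\rangle/2$, the expectation of $z_j(a)$ on the event of having remained in $I_j$ is $o(1)$. Apply (16) from that time onward. Since $b(l)/c(l)\ge\langle-\theta\rangle$ and $f_j>\theta$, the factor $\Pi_{k,m}$ is $o(1)$. Markov's inequality gives (15).

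*Step 3: The actor advances.* Let $j<r$. First suppose that $a\in I_j$ and $z_j(a)+|V-x_j|\le\epsilon$. Take the climbing control for $-z_j'$ up to the right peak, with energy at most $f_j+\eta/2$ and duration at most some $T\ge1$ independent of $\epsilon$. Let $\hat a$ be the intended trajectory, and let $\tilde a$ be the path of this control under the true drift. Their equations differ by a term of size
$$|g'(\tilde a)(V-x_j)|\le M|\tilde a-\hat a|+|g'(\hat a)|\,|V-x_j|.$$
If $g'(\hat a(t))\ne0$, then $\hat a$ has not yet passed the floor, so $z_j(\hat a)\le\epsilon$ up to time $t$. When the iterates stay within $\rho$ of $\tilde a$, (16) gives at such times
$$|V-x_j|\le M\Big(\epsilon+\rho+\sup_{t'\le t}|\tilde a(t')-\hat a(t')|\Big)+o(1).$$
Gronwall's inequality yields $|\tilde a-\hat a|\le M_T(\epsilon+\rho)+o(1)$. Fix $\epsilon$ and $\rho$ small. By Lemma 5(a), the actor reaches $v_j$ within time $T$ with probability at least $\langle-f_j-2\eta\rangle$.

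Now start anywhere in $I_j$, with any critic value. Let $S_k$ be the probability of remaining in $I_j$ through $k$ successive windows of length $T$. For $k\ge\langle f_j\rangle$, (15) gives
$$S_k-S_{k+1}\ge\langle-f_j-2\eta\rangle\,(S_k-\tfrac14).$$
So the actor leaves $I_j$ within time $\langle f_j+3\eta\rangle$ with probability at least $1/2$.

On ridge $j$ the drift is $-K'$, independently of the critic. From $[v_j,q_{j+1})$, a climbing control of energy at most $2\eta$ leads past $q_{j+1}$. The actor follows it with probability at least $\langle-3\eta\rangle$.

Hence, from any point of $(l_j,q_{j+1})$, the actor leaves this interval within time $2\langle f_j+3\eta\rangle$ with probability at least $\langle-3\eta\rangle/2$. After $\lceil\langle4\eta\rangle\rceil$ attempts, which take time at most $\langle f_j+8\eta\rangle$, it has left with probability $1-o(1)$. If it started at $a\ge q_j$, Step 1 shows that it leaves on the right with probability $1-o(1)$.

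*Step 4.* Start $\langle f+10\eta\rangle$ units of time before iteration $n$. By Step 3, applied $r$ times, the actor reaches $q_r$ within time $r\langle f+8\eta\rangle$ with probability $1-o(1)$. By Step 1, it then remains in $I_r$ until iteration $n$ with probability $1-o(1)$. By Step 2, $V_n\to x$ and $z_r(a(n))\to0$ in probability. Therefore $V_{\pi(n)}(1)=x+z_r/g\to x$ as well.

When $\theta=0$, the construction involves $C$ only through (13), which remains true as $C$ increases. ■

*Corollary 1:* Assume (B) and let $\bar H>0$. The smallest constant that almost surely bounds $\limsup_n\|V_n-V^*\|$, for all MDPs satisfying (A) with $H\le\bar H$, is
$$\frac{(\bar H-\theta)^+}{1-\alpha}.$$
Moreover, $V_{\pi(n)}\to V^*$ in probability on all these MDPs if and only if $\theta\ge\bar H$.

*Proof:* Combine Theorems 1 and 2. Convergence in probability in Theorem 2 gives almost sure convergence along a subsequence. ■

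For $\beta\le\gamma$, the loss in Theorem 2 can be arbitrarily close to the bound (1), which every policy satisfies. This holds even if the algorithm starts at an optimal policy.

On the preceding example, (11) is ordinary annealing of a single function. A different mechanism makes it fail when there are more states.

*Theorem 3:* Let $\alpha\in(0,1)$ and $0<x<\alpha^2$. There is an MDP satisfying (A), with $N=1$ and costs in $[0,1]$, such that for every schedule satisfying (C) and every initial policy, (11) satisfies
$$\liminf_nP\big(V_{\pi(n)}(1)\ge V^*(1)+x\big)>0.$$
The probability tends to one if cooling is slow, in the sense that $\sum_nc(n)e^{-2/\tau(n)}=\infty$.

*Proof:* Choose $y\in(x,\alpha^2)$, and put $\phi_4=\alpha^2y+(1-\alpha^2)x<y$. Take smooth functions $\phi$ and $p$ on $[0,4]$ as follows.

- $\phi$ increases from 0 to 1 on $[0,1]$ and equals 1 on $[1,3]$. On $(3,4]$ it has $\phi'<0$, and $\phi(4)=\phi_4$.
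- $p$ is nondecreasing, equals 0 on $[0,2]$, and equals 1 on $[3,4]$.

The MDP has state 1, a cost-free absorbing state, and $r$ auxiliary states. In state 1, action $a\in[0,4]$ costs $\phi(a)-\alpha^2yp(a)$. With probability $p(a)$ the system moves to a uniformly chosen auxiliary state, and otherwise it is absorbed. Auxiliary state $l$ has action $\Lambda h_l$, with $h_l\in[0,1]$. It leads to state 1 at no cost with probability $h_l$, and otherwise to absorption at cost $\alpha y$. The constants $r$ and $\Lambda$ are chosen below.

Let $\bar h$ be the average of the $h_l$. Solving for the values gives

$$V_\pi(1)=y+\frac{\phi(a)-y}{1-\alpha^2p(a)\bar h},\qquad V_\pi(l)=\alpha\big(y+h_l(V_\pi(1)-y)\big).\tag{17}$$

Thus $V^*(1)=0$, and $V_\pi(1)\ge x$ whenever $a\ge3$. Differentiating (17) shows that, apart from reflection, paths satisfy

$$\dot h_l=\Lambda^{-2}\mu_l\,(y-\phi(a))+\Lambda^{-1}u_l,\qquad\alpha\le\mu_l\le(1-\alpha^2)^{-2}.\tag{18}$$

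Since $\phi_4<\alpha^2$, we can choose a small $\epsilon>0$, points $3<a'<a''<4$, and $\mathcal E\in(1,2)$ with
$$\mathcal E<\omega\big(\phi(a')-\phi(a'')\big),\qquad\omega=\frac1{1-\alpha^2(1-2\epsilon)}.$$
Let $\mathcal D=\{a\ge a'',\ \bar h\ge1-\epsilon\}$, $v=\alpha(y-\phi_4)$, and $T=2\Lambda^2/v$.

*Leaving $\mathcal D$.* Consider a path on $[0,T]$ that starts in $\mathcal D$ and has energy at most $\mathcal E$. Stop it if $a=a'$ or $\bar h=1-2\epsilon$. Before it stops, at almost every time with $a<4$,
$$\frac d{dt}\phi(a)\le-\omega(\phi')^2+\phi'u_1\le\min\Big\{\frac{u_1^2}{4\omega},\ \frac{u_1^2-(\phi')^2}2\Big\}.$$
The derivative is zero almost everywhere on $\{a=4\}$. The first bound shows that $a$ cannot reach $a'$. The second shows that the time spent with $a<4$ is at most
$$T_0=\frac{2+4\mathcal E}{\min_{[a',4]}(\phi')^2},$$
which does not depend on $r$ or $\Lambda$.

When $a=4$, the drift in (18) is at least $v/\Lambda^2$. Integrate (18) from the last time at which $h_l=1$, or from zero if there is none. This gives
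$$1-h_l(t)\le\Big(1-h_l(0)-\frac{vt}{\Lambda^2}\Big)^++\frac{MT_0}{\Lambda^2}+\frac1\Lambda\int_0^T|u_l|\,dt,$$
with $M$ depending only on $\alpha$. By the Cauchy–Schwarz inequality, the average over $l$ of the last term is at most $\sqrt{8\mathcal E/(vr)}$. Fix $\Lambda$ and $r$ so large that
$$MT_0/\Lambda^2+\sqrt{8\mathcal E/(vr)}\le\epsilon/2,\qquad T>2T_0.$$
Then $\bar h\ge1-3\epsilon/2$ throughout, so the path is never stopped. Also $\bar h\ge1-\epsilon/2$ on $[T/2,T]$, and $a=4$ at some time in that interval.

Fix $1<\mathcal E_1<\mathcal E_2<\mathcal E$. By Lemma 5(b), an iterate in $\mathcal D$ returns to $\mathcal D$ between $T/3$ and $T$ units of time later, with $a>3$ meanwhile, except with probability at most $e^{-\mathcal E_2/\tau}$. By (C), $\tau$ here may be evaluated anywhere in the window.

*Entering $\mathcal D$.* Suppose $a<3$. Bring $a$ into $[1,2]$ by the climbing control if $a<1$, and by $u_1=-\nu$ if $a>2$. The latter works because the drift is nonpositive on $[2,3]$, by (17). Now apply no control. The action $a$ stays fixed, and by (18) all $h_l$ reach zero in bounded time.

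With $\bar h=0$, the drift of $a$ vanishes on $[1,3]$, and the $h_l$ remain zero while $a$ is there. On $[3,4]$ the drift of $a$ is always nonnegative. So $u_1=\nu$ carries $a$ to 4, as it also does if initially $a\ge3$. With no further control, $a$ stays at 4 and all $h_l$ reach one in bounded time.

The total energy is at most $1+O(\nu)$. Take $\nu$ small. By Lemma 5(a), from any policy the iterates enter $\mathcal D$ within a fixed time $T'$ with probability at least $e^{-\mathcal E_1/\tau}$.

*Comparison.* Suppose $\sum_kc(k)e^{-\mathcal E_1/\tau(k)}=\infty$, as holds under slow cooling. Given $Q>0$, choose $n'<n$ such that
$$\sum_{k=n'}^nc(k)e^{-\mathcal E_1/\tau(k)}\in[Q,Q+1].$$
Then $n'\to\infty$ as $n\to\infty$. The probability of not visiting $\mathcal D$ between $n'$ and $n$ is at most $e^{-Q/(2T')}+o(1)$. The probability of visiting it and then having $a\le3$ by iteration $n$ is at most
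$$M\sum_{k=n'}^nc(k)e^{-\mathcal E_2/\tau(k)}+o(1)=o(1).$$
Since $Q$ is arbitrary, $P(a(n)>3)\to1$.

Otherwise, $\sum_kc(k)e^{-\mathcal E_2/\tau(k)}<\infty$. An iterate in $\mathcal D$ at a sufficiently late index then keeps $a>3$ forever with probability at least $1/2$. The Gaussian noise places that iterate in $\mathcal D$ with positive probability. ■

## V. Conclusion

We determined the worst-case limiting error of an annealed SPSA actor–critic algorithm to be $(H-\theta)^+/(1-\alpha)$. When $\theta\ge H$, the algorithm solves the Bellman equation of a smooth nonconvex MDP with simulation effort nearly linear in the number of states. With the usual fast critic, no cooling constant gives a nontrivial guarantee. Exact gradients of each state's own value do not ensure global optimality either.

The exact formula was proved for the schedules in (B). For $0<\theta<H$ it concerns the error of the critic. The worst-case excess cost of the policy in that range is shown only to lie between $e^*$ and $\min(e^*,H)/(1-\alpha)$.
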